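# How many modes must be known to stabilize a reaction-diffusion equation by linear feedback from a non-collocated boundary measurement?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal designs for the boundary stabilization of a one-dimensional reaction-diffusion equation use a model that contains all $N_0$ modes not decaying faster than the prescribed rate. This paper determines how many modes have to be known. We call $N$ sufficient if one finite-dimensional linear time-invariant controller, of unrestricted dimension, achieves the rate for every Sturm–Liouville plant that shares its first $N$ eigenvalues and residues with a reference plant. No uniform bound is imposed on the coefficients of these plants. For Dirichlet actuation with a Dirichlet or Neumann measurement at the opposite end, and for fixed reference coefficients, the least sufficient $N$ has exact order $N_0^{9/10}$ as the constant reaction term or the decay rate grows. In particular, almost all unstable modes can be left unknown. In contrast, for a distributed measurement whose kernel is otherwise only known to lie in an $L^2$ ball, $N$ must be exponentially large in $N_0$.

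## 1. Introduction

Finite-dimensional output feedback controllers for parabolic PDEs are commonly built on a modal truncation of the plant [2,5]. Katz and Fridman [12] made this approach constructive by means of LMIs. Lhachemi and Prieur [16] then treated Dirichlet actuation with a Dirichlet or Neumann measurement at the opposite end. If $N_0$ modes are *slow*, meaning that they do not decay faster than the prescribed rate, their observer contains $N\ge N_0+1$ modes, and the design succeeds for large $N$.

Related contributions include small-gain conditions [10], tolerance to small errors on the retained modes [1], backstepping with finitely many modes [11], and order reduction for unbounded input and output operators [18]. These designs all rely on a model that accounts for every slow mode.

The integer $N$ plays two roles in [16]. It sets the dimension of the controller, and it measures how much of the plant has to be known. This paper is about the second role. We fix a reference plant and consider all the plants allowed in [16] that have the same first $N$ eigenvalues and residues. Let $N_*$ be the least $N$ for which a single finite-dimensional linear time-invariant (LTI) controller stabilizes all of them, in $H^1$ norm, at the prescribed rate. This is an instance of data informativity in the sense of [21]. For both boundary measurements we prove that
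$$\kappa N_0^{9/10}\le N_*\le C N_0^{9/10}$$
for large $N_0$, where $\kappa,C>0$ depend only on the reference coefficients (Theorems 6 and 9). Thus a vanishing fraction of the slow modes carries enough information, and no finite-dimensional LTI design can lower the exponent. The distributed measurement, which is the simplest case in [16], needs exponentially many modes when the rest of its kernel is only known to lie in an $L^2$ ball (Theorem 4).

The key observation is that the end-to-end transfer function has no zeros. Its first $N$ residues therefore impose moment conditions on the counting function of all the other eigenvalues. Since this function is nonnegative, these conditions control the transfer function up to frequencies of order $N^4$, although the known eigenvalues only reach order $N^2$.

Several ingredients are classical. The extrapolation uses the Chebyshev–Markov rational function [15], and its quadratic gain parallels Bernstein's theorem on equal-weight quadrature [3]. The design follows the interpolation approach to robust stabilization [13]; see [6] for infinite-dimensional plants. The lower bounds use Poisson sensitivity integrals [8], and the competing plants come from Darboux–Crum transformations [4,20]. Finite spectral data have also been studied for the recovery of potentials [17] and for the numerical completion of spectra [14]. To our knowledge, neither bound on $N_*$ was known.

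The results concern information. We do not bound the dimension of the controller or provide a numerical procedure. The lower bound on $N_*$ is not claimed for adaptive or time-varying controllers, or when uniform bounds on the coefficients are available.

Section 2 sets up the problem, and Section 3 treats the distributed measurement. The upper and lower bounds for boundary measurements are proved in Sections 4 and 5. Section 6 concludes.

## 2. Notation and properties

A *plant* is given by $p\in\mathcal C^2([0,1])$ with $p>0$ and $q\in\mathcal C^0([0,1])$ with $q\ge0$. For $q_c\in\mathbb R$, its dynamics are
$$z_t=(pz_x)_x+(q_c-q)z,\qquad z(t,1)=u(t),\tag{1}$$
in one of the three configurations of [16]:

- **(B)** $z_x(t,0)=0$ and $y(t)=\langle c,z(t,\cdot)\rangle$, with $c\in L^2(0,1)$;
- **(D)** $z_x(t,0)=0$ and $y(t)=z(t,0)$;
- **(N)** $z(t,0)=0$ and $y(t)=z_x(t,0)$.

A reference plant is fixed throughout, while $q_c$ and the decay rate $\delta>0$ vary. The letters $C,\kappa$ denote positive constants that depend only on the reference plant and may change from line to line. Quantities attached to another plant carry a tilde.

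Let $0<\lambda_1<\lambda_2<\cdots$ and $\phi_n$ be the eigenvalues and unit eigenfunctions of $\mathcal A\phi=-(p\phi')'+q\phi$ with the homogeneous boundary conditions. Let $\beta_n=-p(1)\phi_n'(1)$, let $c_n$ be the output associated with $\phi_n$, and set $r_n=\beta_nc_n$. The Liouville transformation and the classical asymptotics [7, Ch. 1] give
$$\sqrt{\lambda_n}=\frac{\pi}{\ell}(n-\iota)+O(1/n),\qquad |\beta_n|\ge\kappa n,\tag{2}$$
where $\ell=\int_0^1p^{-1/2}$, with $\iota=0$ in (N) and $\iota=1/2$ otherwise. We set
$$\Lambda=q_c+\delta,\qquad N_0=\#\{n:\lambda_n\le\Lambda\},$$
so that $N_0\sim\ell\sqrt\Lambda/\pi$ as $\Lambda\to\infty$.

We work with the shifted Laplace variable $\sigma=s-q_c$. Let $\psi(\cdot,\sigma)$ solve $(p\psi')'=(\sigma+q)\psi$, with $(\psi,\psi')(0)=(0,1)$ in (N) and $(1,0)$ otherwise. The *characteristic function* $f(\sigma)=\psi(1,\sigma)$ is entire of order $1/2$, so
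$$f(\sigma)=f(0)\prod_{n\ge1}\Big(1+\frac{\sigma}{\lambda_n}\Big),\qquad f(0)>0.\tag{3}$$
We have $|f(\sigma)|\le f(|\sigma|)\le e^{C\sqrt{|\sigma|}}$ for $|\sigma|\ge1$. Moreover, $|f|\to\infty$ at infinity in the sector $\Sigma=\{|\arg\sigma|\le2\pi/3\}$, and
$$|\sigma+\lambda|\ge\tfrac12(|\sigma|+\lambda)\qquad(\sigma\in\Sigma,\ \lambda\ge0).\tag{4}$$

Let $g(\sigma)$ be the output associated with $\psi(\cdot,\sigma)$, so that $g=1$ in (D) and (N). The transfer function is $G=g/f$. Green's formula gives $\langle\psi,\phi_n\rangle=\beta_nf(\sigma)/(\sigma+\lambda_n)$, hence the residue of $G$ at $-\lambda_n$ is $r_n$. In (D) and (N) we thus have $r_n=1/f'(-\lambda_n)$, and in (B) we have $G=\sum_n r_n/(\sigma+\lambda_n)$. In all cases $G\to0$ at infinity in $\Sigma$.

A *controller* is a real system of arbitrary finite dimension,
$$\dot\xi=A_c\xi+B_cy,\qquad u=C_c\xi+D_cy.\tag{5}$$
It *$\delta$-stabilizes* a plant if every initial condition with $z(0,\cdot)\in H^2(0,1)$ that is compatible with the boundary conditions generates a unique classical solution, and
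$$\|z(t,\cdot)\|_{H^1}+\|\xi(t)\|\le C_se^{-\delta t}\big(\|z(0,\cdot)\|_{H^1}+\|\xi(0)\|\big).\tag{6}$$
The constant $C_s$ may depend on the plant and on the controller.

**Definition 1.** In configuration (D) or (N), let $\mathcal P_N$ be the set of plants with $(\tilde\lambda_n,\tilde r_n)=(\lambda_n,r_n)$ for $1\le n\le N$. Given $q_c$ and $\delta$, the integer $N$ is *sufficient* if one controller $\delta$-stabilizes every plant in $\mathcal P_N$. The least sufficient $N$ is denoted by $N_*$.

Since $\mathcal P_{N+1}\subset\mathcal P_N$, every $N\ge N_*$ is sufficient. We associate with (5) the polynomials $d_c,n_c$ defined by
$$d_c(\sigma)=\det(sI-A_c),\qquad -\frac{n_c(\sigma)}{d_c(\sigma)}=C_c(sI-A_c)^{-1}B_c+D_c,$$
and we set $\chi=d_cf+n_cg$.

**Lemma 2.** *(i) If the controller $\delta$-stabilizes the plant, then $\chi$ has no zero in $\operatorname{Re}\sigma>-\Lambda$.*

*(ii) In (D) or (N), assume that $D_c=0$, that $C_cB_c=0$, and that $\chi$ has no zero in $\operatorname{Re}\sigma\ge-\Lambda$. Then the controller $\delta$-stabilizes the plant.*

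**Proof.** The exponential solutions of the closed loop are $e^{st}(a\psi(\cdot,\sigma),\xi_0)$, where
$$(f-D_cg)a-C_c\xi_0=0,\qquad -B_cga+(sI-A_c)\xi_0=0.$$
The determinant of this system is $\chi(\sigma)$. Taking real and imaginary parts of such a solution gives (i).

For (ii), set $w=z-x^2u$. Then $y$ is the trace $w(t,0)$ or $w_x(t,0)$, and $\dot u=C_cA_c\xi$. In the variables $(w,\xi)$, the closed-loop operator is a perturbation of $\operatorname{diag}(-\mathcal A,0)$ with relative bound zero. It therefore generates an analytic semigroup [19, Ch. 3, Thm. 2.1] and has compact resolvent.

Any right half-plane contains finitely many of its eigenvalues, so its spectral bound is less than $-\delta$. By [19, Ch. 4, Thm. 4.3], the semigroup decays at rate $\delta$ when $w$ is measured in $L^2$, hence also when $w$ is measured in $D(\mathcal A)$. By interpolation the same holds in $D(\mathcal A^{1/2})$, whose norm is equivalent to the $H^1$ norm. ∎

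**Remark 3.** In suitable coordinates, the observer of [16] consists of the numbers $(\lambda_n-q_c,r_n)_{n\le N}$, the gains, and one feedthrough coefficient produced by the homogenization of the boundary condition. This motivates the choice of data in Definition 1.

Two tools will be used in both lower bounds. First, if $v\in\mathbb C\setminus\mathbb R$ and $|v|\ge1$, solving for $a$ and $b$ shows that
$$\{a+bv:\ a,b\in[-\varepsilon,\varepsilon]\}\supset\{w\in\mathbb C:\ |w|\le\varepsilon|\operatorname{Im}v|/|v|\}.\tag{7}$$

Second, write $\sigma_\omega=-\Lambda/2+i\omega$ and $\mu_n=\Lambda/2-\lambda_n$. For $R>0$, let
$$\langle \varphi\rangle_R=\frac1\pi\int_{\mathbb R}\frac{R\,\varphi(\omega)}{R^2+\omega^2}\,d\omega .$$
Suppose that $H$ is holomorphic and bounded on $\operatorname{Re}\sigma\ge-\Lambda/2$ and vanishes at $-\lambda_n$ for $n\in\mathcal I$, where $\mu_n>0$ for $n\in\mathcal I$. The Poisson–Jensen inequality [9, Ch. II] gives
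$$\log|H(R-\Lambda/2)|\le\sum_{n\in\mathcal I}\log\Big|\frac{R-\mu_n}{R+\mu_n}\Big|+\big\langle\log|H(\sigma_\omega)|\big\rangle_R.\tag{8}$$
We also recall that, for real $a$,
$$\langle\log|a+i\omega|\rangle_R=\log(R+|a|),\qquad\langle|\omega|^{-1/2}\rangle_R=\sqrt{2/R}.\tag{9}$$

## 3. Case of a bounded observation operator

In configuration (B), the residues beyond the $N$-th can be changed independently of the first ones. The resulting uncertainty is only polynomially small in $N$, even when $p$ and $q$ are known.

**Theorem 4.** *Fix a reference plant in configuration (B) and a radius $\rho>0$. There exist $\kappa,\Lambda_0>0$, depending only on $p,q,c,\rho$, such that the following holds for $\Lambda\ge\Lambda_0$ and $N\ge1$. If one controller $\delta$-stabilizes (1) for every kernel $\tilde c$ with $\|\tilde c-c\|_{L^2}\le\rho$ and $\tilde c_n=c_n$ for $n\le N$, then $N\ge e^{\kappa N_0}$.*

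**Proof.** Constants may depend on $\rho$ in this proof. For real $a,b$, write
$$\Delta(\sigma)=\frac{a+b\sigma}{(\sigma+\lambda_{N+1})(\sigma+\lambda_{N+2})}=\sum_{i=1}^2\frac{a_i\beta_{N+i}}{\sigma+\lambda_{N+i}}.$$
By (2), $|a_i|\le C(|a|+|b|)$. Hence there is $\varepsilon>0$, independent of $N$, such that $\tilde c=c+a_1\phi_{N+1}+a_2\phi_{N+2}$ is an allowed kernel whenever $|a|,|b|\le\varepsilon$. Its transfer function is $G+\Delta$.

Set $Q=n_cf/\chi$, so that $\tilde\chi=\chi(1+Q\Delta)$. Lemma 2 and (7) give
$$|Q(\sigma_\omega)|\le\frac{|\sigma_\omega|\,|\sigma_\omega+\lambda_{N+1}|\,|\sigma_\omega+\lambda_{N+2}|}{\varepsilon|\omega|}\qquad(\omega\ne0).$$
The function $Q$ is holomorphic on $\operatorname{Re}\sigma\ge-\Lambda/2$, and it is bounded there because $G\to0$ at infinity. It vanishes at each $-\lambda_n$ in this half-plane. Since $\chi(-\lambda_1)\neq0$, we have $r_1\ne0$ and $Q'(-\lambda_1)=1/r_1$.

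Apply (8) with $\mathcal I=\{n:\lambda_n\le\Lambda/4\}$ and let $R\to\mu_1$. For $n\in\mathcal I$ we have $(\mu_1-\mu_n)/(\mu_1+\mu_n)\le1/2$. Using (9), we obtain
$$\log\frac{2\mu_1}{|r_1|}\le-(|\mathcal I|-1)\log2+C\log(\Lambda+N).$$
As $|\mathcal I|\ge\kappa\sqrt\Lambda$, this yields $\log(\Lambda+N)\ge\kappa\sqrt\Lambda$ for large $\Lambda$, and the claim follows. ∎

## 4. Case of a boundary measurement: a sufficient number of modes

From now on the configuration is (D) or (N). Both have $G=1/f$, so they can be treated together.

### 4.1 Spectral extrapolation

The constants in the next lemma are uniform over $\mathcal P_N$, although no bound on $\tilde p$ or $\tilde q$ is assumed.

**Lemma 5.** *There exist $\kappa_0,C>0$ such that the following holds for every $N\ge3$ and every plant in $\mathcal P_N$. If $\sigma\in\Sigma$ and $r=|\sigma|$ satisfies $\lambda_N\le r\le(\kappa_0N^2/3)^2$, then*
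$$\frac{\tilde f(\sigma)}{f(\sigma)}=e^{h(\sigma)},\qquad|h(\sigma)|\le C\sqrt r\,e^{-\kappa_0N^2/\sqrt r}.\tag{10}$$

**Proof.** Let $\mathcal N(\lambda)=\#\{n>N:\lambda_n\le\lambda\}$. For $\sigma\notin(-\infty,-\lambda_N)$, define
$$\Phi(\sigma)=\sum_{n>N}\log\frac{\lambda_n+\sigma}{\lambda_n-\lambda_1}=\int_{\lambda_N}^\infty\frac{(\sigma+\lambda_1)\,\mathcal N(\lambda)}{(\lambda-\lambda_1)(\lambda+\sigma)}\,d\lambda.$$
Define $\tilde{\mathcal N}$ and $\tilde\Phi$ in the same way, and set $h=\tilde\Phi-\Phi$. By (3) and $\tilde r_1=r_1$, we have $\tilde f/f=e^h$.

Since $h(-\lambda_j)$ is real, the equality $\tilde r_j=r_j$ gives $h(-\lambda_j)=0$. Therefore
$$\int_{\lambda_N}^\infty\frac{\tilde{\mathcal N}(\lambda)-\mathcal N(\lambda)}{(\lambda-\lambda_1)(\lambda-\lambda_j)}\,d\lambda=0\qquad(2\le j\le N).\tag{11}$$

With $\zeta=\sqrt{\sigma+\lambda_N}$ and $\zeta_j=\sqrt{\lambda_N-\lambda_j}$, introduce the Chebyshev–Markov function
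$$V=\frac12\Big(\Theta+\frac1\Theta\Big),\qquad\Theta=\prod_{j=2}^{N-1}\frac{\zeta+\zeta_j}{\zeta-\zeta_j}.$$
Being even in $\zeta$, it has the form $V(\sigma)=1+\sum_{j=2}^{N-1}v_j/(\sigma+\lambda_j)$. For $\lambda\ge\lambda_N$ we have $|V(-\lambda)|\le1$, because $\zeta$ is then imaginary. Furthermore,
$$\frac{V(\sigma)-V(-\lambda)}{\lambda+\sigma}=\sum_{j=2}^{N-1}\frac{v_j}{(\sigma+\lambda_j)(\lambda-\lambda_j)}.$$
Hence (11) implies
$$V(\sigma)h(\sigma)=\int_{\lambda_N}^\infty\frac{(\sigma+\lambda_1)\,V(-\lambda)\,(\tilde{\mathcal N}-\mathcal N)(\lambda)}{(\lambda-\lambda_1)(\lambda+\sigma)}\,d\lambda.$$
Using (4) and $|\tilde{\mathcal N}-\mathcal N|\le\tilde{\mathcal N}+\mathcal N$, we obtain
$$|V(\sigma)|\,|h(\sigma)|\le2\big(\tilde\Phi(r)+\Phi(r)\big)\qquad(\sigma\in\Sigma).\tag{12}$$

For $\sigma\in\Sigma$ with $r\ge\lambda_N$, we have $\operatorname{Re}\zeta\ge|\zeta|/2$, $r/2\le|\zeta|^2\le2r$ and $\zeta_j\le\sqrt r$. Thus
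$$\Big|\frac{\zeta-\zeta_j}{\zeta+\zeta_j}\Big|^2=1-\frac{4\zeta_j\operatorname{Re}\zeta}{|\zeta+\zeta_j|^2}\le1-\frac{\zeta_j}{5\sqrt r}.$$
By (2), $\sum_j\zeta_j\ge\kappa N^2$, so $|\Theta|\ge e^{\kappa_0N^2/\sqrt r}$ for some $\kappa_0>0$. In the stated range of $r$ we get $|\Theta|\ge e^3$, and therefore $|V|\ge|\Theta|/4\ge4$.

Now take $\sigma=r$ in (12). This gives $|\tilde\Phi(r)-\Phi(r)|\le\frac12(\tilde\Phi(r)+\Phi(r))$, hence $\tilde\Phi(r)\le3\Phi(r)$. By (2),
$$\Phi(r)\le\sum_{n\ge1}\log(1+Cr/n^2)\le C\sqrt r.$$
Substituting these bounds into (12) proves (10). ∎

### 4.2 Control design

Let $K,C_1\ge1$ be constants to be fixed later, and set
$$N=\lceil K\Lambda^{9/20}\rceil,\qquad R=\Lambda^{6/5},\qquad m=\lceil C_1\sqrt\Lambda\rceil.$$
The generic constants $C,\kappa$ do not depend on $K$ or $C_1$. We take $\Lambda$ large in terms of all these constants, so that $\lambda_N\ll\Lambda\ll R\ll N^4$.

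Split the half-plane $\mathbb H=\{\operatorname{Re}\sigma\ge-\Lambda\}$ into
$$\Omega_1=\mathbb H\cap\{|\sigma|\le2\Lambda\},\qquad\Omega_2=\mathbb H\cap\{|\sigma|\ge2\Lambda\}\subset\Sigma.$$
Every plant in $\mathcal P_N$ satisfies
$$|\tilde f|\le e^{C\sqrt\Lambda}\ \text{ on }\Omega_1,\qquad|\tilde f|\ge1\ \text{ on }\Omega_2.\tag{13}$$
The first bound follows from $|\tilde f|\le\tilde f(2\Lambda)$ and (10). For the second, let $\sigma^\circ=2\Lambda e^{2\pi i/3}$. The identity
$$|1+\sigma/\lambda|^2=1+2\operatorname{Re}\sigma/\lambda+|\sigma|^2/\lambda^2$$
shows that $|\tilde f|\ge|\tilde f(\sigma^\circ)|$ on $\Omega_2$. As $\Lambda\to\infty$, we have $|f(\sigma^\circ)|\to\infty$, while $h(\sigma^\circ)\to0$ uniformly over $\mathcal P_N$.

We next bound the uncertainty on all of $\Omega_2$. Set $r=|\sigma|$ and $\gamma(r)=\min(r^2/N^6,\sqrt r)$. Then
$$|f/\tilde f-1|\le CN^2\exp\big(-\kappa_0N^2/\sqrt r+C\gamma(r)\big)\quad\text{on }\Omega_2.$$
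There are two cases to check.

- If $\sqrt r\le\kappa_0N^2/3$, use $|e^{-h}-1|\le|h|e^{|h|}$ and (10). Here $|h|\le C\gamma(r)$, because $e^{-a}\le\min(1,6/a^3)$ for $a>0$.
- Otherwise, (13) gives $|f/\tilde f-1|\le1+|f|\le e^{C\gamma(r)}$, while $\kappa_0N^2/\sqrt r\le3$.

With $\tau=\sigma+4\Lambda$ and $A>0$, define on $\operatorname{Re}\tau>-\Lambda$ the holomorphic, zero-free weight
$$W(\sigma)=\exp\Big(-\frac{\kappa_0N^2}{\sqrt{\tau+\Lambda}}+A\big(\sqrt{\tau+N^4}-N^2\big)\Big).$$
For $\operatorname{Re}\tau\ge0$, the formula $\operatorname{Re}\sqrt w=\sqrt{(|w|+\operatorname{Re}w)/2}$ gives
$$\operatorname{Re}\sqrt{\tau+N^4}\ \ge\ N^2\sqrt{\tfrac12\Big(1+\sqrt{1+|\tau|^2/N^8}\Big)}\ \ge\ N^2+\kappa\gamma(|\tau|).$$
On $\mathbb H$, both $|\tau|$ and $|\tau+\Lambda|$ are at least $r$. We can thus fix $A$, depending only on the reference plant, so that
$$|f/\tilde f-1|\le CN^2|W|\ \text{ on }\Omega_2,\qquad f/W\to0\ \text{ at infinity in }\mathbb H.\tag{14}$$

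Introduce the following Blaschke factors and products for the half-plane $\operatorname{Re}\tau\ge0$:
$$b_\lambda(\sigma)=\frac{\sigma+\lambda}{\sigma+8\Lambda-\lambda},\qquad B_0=\prod_{\lambda_n\le3\Lambda}b_{\lambda_n},\qquad B=b_0^mB_0.$$
Let $P$ be the sum of the principal parts of $W/B$ at the zeros of $B$, and define
$$T=\frac{BP}{W},\qquad X=\frac{1-T}{B_0}=\frac{b_0^m}{W}\Big(\frac WB-P\Big),\qquad Y=T\,\frac f{B_0}.$$
These functions, as well as $f/B_0$, are holomorphic on $\operatorname{Re}\tau\ge0$ and real on the real axis. By (14), $X\to1$ and $Y\to0$ at infinity in $\mathbb H$.

The controller will be a rational approximation of $-Y/X$. Its analysis rests on the identities
$$X\tilde f+Y=\frac f{B_0}+X(\tilde f-f)=\frac{\tilde f}{B_0}\Big(1+T\Big(\frac f{\tilde f}-1\Big)\Big).\tag{15}$$

### 4.3 Stability analysis

**Theorem 6.** *Fix a reference plant in configuration (D) or (N). There exist $K,\Lambda_0>0$ such that, whenever $\Lambda=q_c+\delta\ge\Lambda_0$, the integer $N=\lceil K\Lambda^{9/20}\rceil$ is sufficient. In particular, $N_*\le CN_0^{9/10}$. The common controller can be chosen with $D_c=0$ and $C_cB_c=0$.*

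**Proof.** *Step 1: a contour on which $W/B$ is small.* Let $\Gamma$ be the boundary of $\{\operatorname{Re}\tau>1,\ |\tau|<R\}$. It encloses $\Omega_1$ and all the zeros of $B$.

Each factor of $B$ has the form $(\tau-\mu)/(\tau+\mu)$ with $\mu\in[\Lambda,4\Lambda]$. On $\Gamma$, its modulus is at least
$$\min\Big(\frac{\Lambda-1}{\Lambda+1},\frac{R-4\Lambda}{R+4\Lambda}\Big)\ge e^{-C\Lambda/R}.$$
There are at most $CC_1\sqrt\Lambda$ factors. On $\Gamma$ we also have
$$\operatorname{Re}\frac1{\sqrt{\tau+\Lambda}}\ge\frac1{2\sqrt R},\qquad\big|\sqrt{\tau+N^4}-N^2\big|\le\frac R{N^2}.$$
Consequently, on $\Gamma$,
$$\log\Big|\frac WB\Big|\le-\frac{\kappa_0N^2}{2\sqrt R}+\frac{AR}{N^2}+\frac{CC_1\Lambda^{3/2}}{R}\le\Big(-\frac{\kappa_0K^2}2+A+CC_1\Big)\Lambda^{3/10}.$$
Given $C_1$, we choose $K$ so that $|W/B|\le\eta:=\exp(-\Lambda^{3/10})$ on $\Gamma$.

The Cauchy integral of $W/B$ over $\Gamma$ equals $W/B-P$ inside $\Gamma$ and $-P$ outside. The length of $\Gamma$ is at most $2\pi R$, and both $\Omega_1$ and the line $\operatorname{Re}\tau=0$ lie at distance at least $1$ from it. The integral is therefore bounded by $R\eta$ on these two sets.

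The rational function $BP$ has no pole in $\operatorname{Re}\tau\ge0$ and vanishes at infinity. Since $|B|=1$ on the boundary line, the maximum principle extends the bound to the half-plane. Altogether,
$$|WT|=|BP|\le R\eta\ \text{ on }\mathbb H,\qquad|W/B-P|\le R\eta\ \text{ on }\Omega_1.\tag{16}$$

*Step 2: the region $\Omega_2$.* By (14) and (16), we have $|T(f/\tilde f-1)|\le CN^2R\eta\le1/2$ for large $\Lambda$. As $|B_0|\le1$, (15) and (13) give
$$|X\tilde f+Y|\ge\tfrac12|\tilde f|\ge\tfrac14(1+|\tilde f|).$$

*Step 3: the region $\Omega_1$.* This region contains the unknown slow poles. There,
$$\Big|\frac f{B_0}\Big|=f(0)\prod_{\lambda_n\le3\Lambda}\frac{|\sigma+8\Lambda-\lambda_n|}{\lambda_n}\prod_{\lambda_n>3\Lambda}\Big|1+\frac\sigma{\lambda_n}\Big|\ge e^{-C\sqrt\Lambda}.$$
Indeed, the factors of the first product are at least $1$, and those of the second are at least $e^{-6\Lambda/\lambda_n}$.

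On $\Omega_1$ we also have $|b_0|\le1/3$ and, for large $\Lambda$,
$$1/|W|\le e^{\kappa_0N^2/\sqrt\Lambda}\le e^{\sqrt\Lambda}.$$
By (16), $|X|\le3^{-m}e^{\sqrt\Lambda}$. Together with (13), this gives
$$|X(\tilde f-f)|\le3^{-m}e^{C\sqrt\Lambda}\,|f/B_0|.$$
The constant $C$ is independent of $K$ and $C_1$. We can therefore fix $C_1$, before choosing $K$, so that $3^{-m}e^{C\sqrt\Lambda}\le1/2$. Then (15) gives $|X\tilde f+Y|\ge\frac12e^{-C\sqrt\Lambda}$ on $\Omega_1$.

In view of (13) and Step 2, there is $\varepsilon\in(0,1/4]$, depending on $\Lambda$ but not on the plant in $\mathcal P_N$, such that
$$|X\tilde f+Y|\ge\varepsilon(1+|\tilde f|)\quad\text{on }\mathbb H.\tag{17}$$

*Step 4: a finite-dimensional controller.* Map $\mathbb H\cup\{\infty\}$ onto the closed unit disc by a real Möbius transformation and take Fejér means. This gives real rational functions $X_1,Y_1$, without poles in $\mathbb H\cup\{\infty\}$, that are uniformly within $\varepsilon/4$ of $X,Y$. In particular, $X_1(\infty)\ne0$.

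Replace $Y_1$ by
$$\big(Y_1-Y_1(\infty)\big)\frac{k^2}{(\sigma+\Lambda+k)^2}.$$
The last factor is bounded by $1$ on $\mathbb H$ and tends to $1$ locally uniformly as $k\to\infty$. For large $k$ we thus still have $\sup_{\mathbb H}|Y_1-Y|<\varepsilon$. By (17), $X_1\tilde f+Y_1$ has no zero in $\mathbb H$, for any plant in $\mathcal P_N$.

Take a minimal realization (5) with $n_c/d_c=Y_1/X_1$. Its relative degree is at least two, so $D_c=0$ and $C_cB_c=0$. Since $n_c$ and $d_c$ are coprime, the function $X_1/d_c=Y_1/n_c$ has no pole in $\mathbb H$. Hence $d_c\tilde f+n_c$ has no zero in $\mathbb H$, and Lemma 2(ii) completes the proof. ∎

**Remark 7.** Increasing $\delta$ only strengthens (6), so Theorem 6 shows that $N_*$ is finite for all $q_c$ and $\delta$. Even this does not follow from the conditions of [16], which involve quantities that are not part of the data, such as sums over all modes.

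## 5. Case of a boundary measurement: a necessary number of modes

### 5.1 Spectral perturbation

Let $\mathcal F_N$ be the closure, for locally uniform convergence, of the set of characteristic functions of the plants in $\mathcal P_N$. The next lemma is a converse to Lemma 5.

**Lemma 8.** *There exist $K_0,\kappa_1,C_2>0$, with $\kappa_1K_0\ge1$, having the following property. Let $N\ge4$, $M\ge K_0N^2$ and $J=\lfloor\kappa_1M\rfloor$. Let $\hat\sigma\notin\mathbb R$ satisfy $2\lambda_N\le|\hat\sigma|\le M^2$, and set*
$$\varrho=\frac{|\operatorname{Im}\hat\sigma|}{|\hat\sigma|}\exp\Big(-\frac{C_2M}{\sqrt{|\hat\sigma|}}\Big).$$
*For any $w_1,\dots,w_J\in\mathbb C$ of modulus at most $\varrho$, there is $F\in\mathcal F_N$ with*
$$F(\hat\sigma)=f(\hat\sigma)\prod_{i=1}^J(1+w_i).$$

**Proof.** Starting from $f$, we move finitely many zeros in $J$ steps. Each step preserves the data and multiplies the value at $\hat\sigma$ by one factor $1+w_i$.

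Call $\theta=M/\sqrt\nu$ the *position* of a zero $-\nu$. Define
$$\mathcal K=\{1,\dots,N\}\cup\{\tfrac32,\tfrac52,\tfrac72\},\qquad I_k=[k-\tfrac18,k+\tfrac18]\quad(k\in\mathcal K).$$
For $K_0$ large we have $M>(N+1)\sqrt{\lambda_N}$, so every position in a window $I_k$ corresponds to some $\nu>\lambda_N$.

The positions within $1/16$ of $k$ correspond to an interval of values of $\sqrt\nu$ of length at least $M/(8k^2)\ge K_0/8$. By (2), there is $\kappa_1>0$ such that, for all large $K_0$, at least $\kappa_1M/k^2$ zeros of $f$ have such a position. We call them the $k$-th group.

*Step 1: a product estimate.* For arbitrary $\theta_k\in I_k$, let $\Pi(v)=\prod_{k\in\mathcal K}(1-v/\theta_k^2)$. We claim that
$$|\Pi(\theta^2)|\ge\kappa k^4|\theta-\theta_k|\qquad(\theta\in I_k),\tag{18}$$
with an absolute constant $\kappa$.

The factor of index $k$ has modulus at least $|\theta-\theta_k|/(2k)$. If $k$ is one of the three half-integers, the factors of index $j\ne k$ are bounded away from zero and equal $1-O(j^{-2})$. This proves (18) in that case.

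If $k$ is an integer, each of the three half-integer factors has modulus at least $\kappa k^2$. The modulus of the product of the remaining factors is at least
$$\prod_{j=1}^{k-1}\Big(\frac{(k-\frac18)^2}{(j+\frac18)^2}-1\Big)\prod_{j=k+1}^\infty\Big(1-\frac{(k+\frac18)^2}{(j-\frac18)^2}\Big).$$
In terms of Euler's Gamma function, this equals
$$\frac{\Gamma(\frac98)^2}{\Gamma(\frac34)^2}\cdot\frac{\Gamma(k-\frac14)\,\Gamma(k+\frac78)^2}{2k\,\Gamma(k+1)\,\Gamma(k+\frac18)^2}\ \ge\ \kappa k^{-3/4}.$$
Since $-1+6-\frac34\ge4$, (18) follows.

*Step 2: moving the zeros.* At each step, select one zero from each group, using the members of a group in cyclic order. A zero of the $k$-th group is selected at most $\lceil k^2\rceil\le2k^2$ times. Each selection will change its position by less than $1/(32k^2)$. By induction, the current position $\theta_k$ of the selected zero therefore satisfies $\theta_k\pm1/(32k^2)\in I_k$.

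Form $\Pi$ with these positions, and set
$$v=-\frac{M^2}\sigma,\qquad E(v)=\prod_{j=1}^N\Big(1-\frac{\lambda_jv}{M^2}\Big).$$
Note that $0<E\le1$ on $[0,(N+1)^2]$. For real $a,b$ with $|a|,|b|\le\varepsilon_0$, multiply the current function by
$$1+\frac{(a+bv)E(v)}{\Pi(v)}.\tag{19}$$

At the two points $\theta=\theta_k\pm1/(32k^2)$, the values $\Pi(\theta^2)$ have opposite signs. By (18), they exceed $\varepsilon_0(1+\theta^2)$ in modulus if the absolute constant $\varepsilon_0$ is small enough. So the polynomial $\Pi+(a+bv)E$ has a root $\tilde\theta_k^2$ with $|\tilde\theta_k-\theta_k|<1/(32k^2)$, for each $k\in\mathcal K$.

This polynomial has degree $N+3=|\mathcal K|$ and the same leading coefficient as $\Pi$. Hence (19) equals
$$\prod_{k\in\mathcal K}\frac{1+\sigma\tilde\theta_k^2/M^2}{1+\sigma\theta_k^2/M^2}.$$
The multiplication thus moves the selected zeros as announced and preserves the value at $\sigma=0$. Since (19) equals $1$ at $\sigma=-\lambda_j$ for $j\le N$, it also preserves the derivatives at these points.

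*Step 3: realization.* If the final function $F$ has simple zeros, Lemma 12 in the Appendix shows that it is the characteristic function of a plant. This plant belongs to $\mathcal P_N$.

At each step, a moved zero can coincide with another zero only when $(a,b)$ lies on one of finitely many lines. So $F$ has simple zeros for a dense set of parameters in $[-\varepsilon_0,\varepsilon_0]^{2J}$. The moved zeros depend continuously on the parameters, hence $F\in\mathcal F_N$ for every choice of them.

*Step 4: the value at $\hat\sigma$.* Let $\hat v=-M^2/\hat\sigma$, so that $|\hat v|\ge1$. Then $|\Pi(\hat v)|\le e^{C\sqrt{|\hat v|}}$, and
$$|E(\hat v)|=\prod_{j\le N}\Big|1+\frac{\lambda_j}{\hat\sigma}\Big|\ge e^{-2N\lambda_N/|\hat\sigma|}\ge e^{-2\sqrt{|\hat v|}}.$$
Take $C_2$ large enough. By (7), at the $i$-th step we can choose $(a,b)$ so that (19) takes the value $1+w_i$ at $\hat\sigma$. ∎

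### 5.2 Stability analysis

**Theorem 9.** *Fix a reference plant in configuration (D) or (N). There exist $\varepsilon,\Lambda_0>0$ such that, whenever $\Lambda=q_c+\delta\ge\Lambda_0$ and $N\le\varepsilon\Lambda^{9/20}$, no controller (5), of any dimension, $\delta$-stabilizes all the plants in $\mathcal P_N$. In particular, $N_*\ge\kappa N_0^{9/10}$.*

**Proof.** By monotonicity, it suffices to treat $N=\lceil\varepsilon\Lambda^{9/20}\rceil$. The constants $C,\kappa$ below do not depend on $\varepsilon$. Set $M_0=K_0N^2$ and $R=\Lambda^{6/5}$. For large $\Lambda$ we have $4\lambda_N\le\Lambda\le R\le M_0^2$.

Suppose that a common controller exists. Every $F\in\mathcal F_N$ is entire and nonconstant, because $F'(-\lambda_1)=1/r_1$. So it differs from the proper rational function $-n_c/d_c$. By Lemma 2(i) and Hurwitz's theorem, $d_cF+n_c$ has no zero in $\operatorname{Re}\sigma>-\Lambda$.

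Introduce the loop gain and the two sensitivity functions of the reference plant:
$$L=\frac{n_c}{d_cf},\qquad S=\frac{d_cf}\chi=\frac1{1+L},\qquad T=1-S.$$
Both $S$ and $T$ are holomorphic and bounded on $\operatorname{Re}\sigma\ge-\Lambda/2$, and $S$ vanishes at each $-\lambda_n$ in this half-plane. For $\omega\neq0$ and $F\in\mathcal F_N$,
$$-L(\sigma_\omega)\ne F(\sigma_\omega)/f(\sigma_\omega).$$
We apply Lemma 8 with $\hat\sigma=\sigma_\omega$ and $M=\max(M_0,\sqrt{|\sigma_\omega|})$ in two ways.

First take $w_2=\dots=w_J=0$. This gives $|1+L(\sigma_\omega)|>\varrho$, so $|S|$ and $|T|$ are at most $2/\varrho$ at $\sigma_\omega$. Hence
$$\log\max(|S|,|T|)(\sigma_\omega)\le\log\frac{2|\sigma_\omega|}{|\omega|}+C_2\Big(1+\frac{M_0}{\sqrt{|\omega|}}\Big).\tag{20}$$
By (9), the average $\langle\cdot\rangle_R$ of the right-hand side is at most $C(1+M_0/\sqrt R)$.

Next let $|\omega|\ge M_0^2$. Then $M=\sqrt{|\sigma_\omega|}$ and $\varrho\ge\varrho_0:=e^{-C_2}/2$. Taking all the $w_i$ equal to $e^{w/J}-1$, we find that
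$$-L(\sigma_\omega)\ne e^w\qquad\text{whenever }|w|\le\varrho_0J/2.$$
Since $J\ge\kappa_1M_0/2$ is large, these values cover an annulus $\{e^{-\kappa M_0}\le|\cdot|\le e^{\kappa M_0}\}$.

The function $|L(\sigma_\omega)|$ is continuous with values in $[0,\infty]$ and tends to $0$ as $|\omega|\to\infty$. It must therefore stay below $e^{-\kappa M_0}$ on both rays $|\omega|\ge M_0^2$. Thus
$$|T(\sigma_\omega)|\le2e^{-\kappa M_0}\qquad(|\omega|\ge M_0^2).\tag{21}$$
These rays have Poisson mass $\frac2\pi\arctan(R/M_0^2)\ge R/(2M_0^2)$.

We now use (8) at $\sigma_*=R-\Lambda/2$. For $T$, we use no zeros and combine (20) with (21). For $S$, we use (20) and the zeros with $\lambda_n\le\Lambda/4$. There are at least $\kappa\sqrt\Lambda$ of them, and each contributes at most $-2\mu_n/R\le-\Lambda/(2R)$. We obtain
$$\log|T(\sigma_*)|\le C\Big(1+\frac{M_0}{\sqrt R}\Big)-\kappa\frac R{M_0},\qquad
\log|S(\sigma_*)|\le C\Big(1+\frac{M_0}{\sqrt R}\Big)-\kappa\frac{\Lambda^{3/2}}R.$$
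For large $\Lambda$,
$$\frac{M_0}{\sqrt R}\le2K_0\varepsilon^2\Lambda^{3/10},\qquad\frac R{M_0}\ge\frac{\Lambda^{3/10}}{2K_0\varepsilon^2},\qquad\frac{\Lambda^{3/2}}R=\Lambda^{3/10}.$$
If $\varepsilon$ is small enough, both upper bounds tend to $-\infty$ as $\Lambda\to\infty$, independently of the controller. This contradicts $S(\sigma_*)+T(\sigma_*)=1$. ∎

**Remark 10.** The same three quantities govern both proofs. At frequency $R$, the data fix the transfer function with a relative error exponentially small in $N^2/\sqrt R$. The slow modes cost a factor exponential in $N_0^3/R$. The roll-off forced at frequency $N^4$ acts like a delay $N^{-2}$ and costs a factor exponential in $R/N^2$. The three exponents balance at $R=N_0^{12/5}$ and $N=N_0^{9/10}$.

**Remark 11.** With $M=K_0N^2$, the construction of Lemma 8 moves eigenvalues of size $O(N^2)$, which are slow when $N\ll N_0$. So the plants stabilized in Theorem 6 do not all have the same slow eigenvalues. If the reference plant has $q=0$, the competing plants of Theorem 9 also have $\tilde q=0$, and an unknown diffusion coefficient alone produces the lower bound.

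## 6. Conclusion

For a one-dimensional reaction-diffusion equation with Dirichlet actuation and a Dirichlet or Neumann measurement at the opposite end, finite-dimensional LTI stabilization without a priori coefficient bounds requires the knowledge of a number of leading modes of exact order $N_0^{9/10}$. The sharp constant, the least dimension of a common controller, and the effect of uniform bounds on $p$ and $q$ are not determined here.

## Appendix A. Realization lemma

The transformation that moves one eigenvalue is classical [4,20]. We give the details because the gain, the sign of $q$ and the regularity of $p$ must also be controlled.

**Lemma 12.** *Let $f$ be the characteristic function of a plant in configuration (D) or (N). Let $\nu_n>0$ be pairwise distinct, with $\nu_n=\lambda_n$ for all but finitely many $n$. Then $F(\sigma)=f(0)\prod_n(1+\sigma/\nu_n)$ is the characteristic function of a plant in the same configuration.*

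**Proof.** *Normal form.* Set $\tau=\int_0^xp^{-1/2}\in[0,\ell]$ and $\rho=p^{1/4}$. Primes now denote derivatives in $\tau$. The function $\rho\psi$ is a constant multiple of the solution $\varphi$ of
$$\varphi''=(U+\sigma)\varphi,\qquad U=q+\rho''/\rho\in\mathcal C^0([0,\ell]).$$
Its initial data are $(1,\alpha)$ in (D), with $\alpha=\rho'(0)/\rho(0)$, and $(0,1)$ in (N). Moreover,
$$f=\frac{\rho(0)}{\rho(\ell)}\,\varphi(\ell,\cdot)\ \text{ in (D)},\qquad f=\frac{\rho(0)^3}{\rho(\ell)}\,\varphi(\ell,\cdot)\ \text{ in (N)}.\tag{22}$$

Conversely, let a continuous $U$ be given, together with $\alpha$ in (D). Let $\rho\in\mathcal C^2([0,\ell])$ be positive, with $\int_0^\ell\rho^2=1$ and $U-\rho''/\rho\ge0$, and with $\rho'(0)=\alpha\rho(0)$ in (D). Then
$$x=\int_0^\tau\rho^2,\qquad p=\rho^4,\qquad q=U-\rho''/\rho$$
define a plant that satisfies (22).

*Moving one eigenvalue.* Let $\lambda$ be the $n$-th eigenvalue and $e=\varphi(\cdot,-\lambda)$. Let $\mu>0$ differ from $\lambda$, and suppose that the closed interval between them contains no other eigenvalue. The Prüfer angle of $e$ starts at some $\theta_0\in[0,\pi)$ and ends at $n\pi$.

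If $\mu>\lambda$, let $w$ solve $w''=(U-\mu)w$ with initial angle $\theta_0+\epsilon$. For small $\epsilon>0$, its final angle lies in $(n\pi,(n+1)\pi)$. By comparison for the Prüfer equation, the difference of the two angles stays positive, and if it reached $\pi$ it would remain at least $\pi$ up to $\tau=\ell$. Hence it stays in $(0,\pi)$. If $\mu<\lambda$, the symmetric argument applies with initial angle $\theta_0-\epsilon$. In both cases, the Wronskian $\Delta=ew'-e'w$ does not vanish on $[0,\ell]$.

Set
$$v=\frac{(\lambda-\mu)w}\Delta,\qquad\tilde U=U-2(ev)',\qquad\tilde\varphi=\varphi-v\int_0^\tau e\varphi.$$
We have $\Delta'=(\lambda-\mu)ew$ and $(\lambda+\sigma)\int_0^\tau e\varphi=e\varphi'-e'\varphi$. Differentiation then gives first $v''=(\tilde U-\lambda)v$, and next $\tilde\varphi''=(\tilde U+\sigma)\tilde\varphi$.

The potential $\tilde U$ is continuous. The initial data of $\tilde\varphi$ are $(1,\alpha-v(0))$ in (D) and $(0,1)$ in (N). Since $e(\ell)=0$, we have $v(\ell)=-(\lambda-\mu)/e'(\ell)$, and so
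$$\tilde\varphi(\ell,\sigma)=\frac{\sigma+\mu}{\sigma+\lambda}\,\varphi(\ell,\sigma).$$

Order the $\nu_n$ increasingly and follow the segment from $(\lambda_n)$ to $(\nu_n)$, moving one eigenvalue at a time in steps smaller than the least gap along the segment. After finitely many steps we reach a normal form, again denoted by $\tilde U,\tilde\varphi$, for which $\tilde\varphi(\ell,\cdot)$ is a positive multiple of $F$.

*Adjusting the gain in (D).* The condition $q\ge0$ implies $F(0)=f(0)\ge1$. So there is $\mu\in[0,\nu_1)$ with $F(-\mu)=1$. Since $\mu$ lies below the spectrum, $\tilde\varphi(\cdot,-\mu)$ is positive on $[0,\ell]$. Let $\tilde\rho$ be this function, normalized in $L^2$. The resulting plant has $\tilde q=\mu\ge0$. By (22), its characteristic function is $\tilde\varphi(\ell,\cdot)/\tilde\varphi(\ell,-\mu)=F$.

*Adjusting the gain in (N).* Zero lies below the Dirichlet spectrum. For $a,b>0$, the solution of $\tilde\rho''=\tilde U\tilde\rho$ with $\tilde\rho(0)=a$ and $\tilde\rho(\ell)=b$ is therefore positive. The constraint $\int_0^\ell\tilde\rho^2=1$ defines an arc of an ellipse joining the two axes of the $(a,b)$-plane. Along this arc, $a^3/b$ takes every positive value. By (22), one point of the arc gives a plant with $\tilde q=0$ and characteristic function $F$. ∎
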